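Claude

*Autonomous unpublished manuscript*

Research Article

# NSGA-II Can Lose the Knee of a Smooth Three-Objective Problem for All Large Population Sizes

This paper shows that enlarging the population does not always make NSGA-II approximate the Pareto front. The only assumption on variation is that each offspring has a conditional density bounded below on the feasible set, as it does under polynomial mutation. Given this bound and any $R\ge1$, we construct a smooth convex problem with three objectives on which a single point approximates the whole front within a factor 4. Nevertheless, NSGA-II with recomputed crowding distances misses the factor $R$, with high probability, for every large population size $N$ and in each generation after $O(\log N)$ initial ones. The original NSGA-II fails in the same way on a smooth quasiconvex problem. Neither problem depends on $N$, and ties may be broken arbitrarily. In the convex example, the failing population has purity above $0.9999$ with high probability, and its $\Gamma$-spread tends to zero in probability. The results are asymptotic, and their constants are very large.

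## 1. Introduction

A multiobjective problem usually has infinitely many Pareto optimal solutions, and a solver must represent them by a finite list. A basic requirement is consistency: on a fixed problem, the representation should become accurate when the list and the running time are large enough.

Two families of solvers are in common use. The first is built on descent directions [1] and handles constraints by devices such as the augmented Lagrangian [2, 3]. The second consists of metaheuristics, of which NSGA-II [4] is the standard representative. Tougma and Some [5] proposed augmented Lagrangian methods with an exponential penalty, motivated in part by the shortage of convergence theorems for metaheuristics. They compared their methods with NSGA-II on problems with two and three objectives, using the purity and spread metrics of [6]. This raises two questions. Is the missing theorem for NSGA-II true, at least on smooth problems? If not, would purity and spread reveal the failure?

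It is known that bounded populations can discard good solutions [7]. NSGA-II chooses which nondominated points to discard by their crowding distance. The *original rule* computes this distance once per generation. The *sequential rule* of Kukkonen and Deb [8] recomputes it after each deletion. Zheng and Doerr [9] proved that the sequential rule approximates the front of the biobjective OneMinMax benchmark within a constant factor of the best spacing.

For three or more objectives, the same authors [10] proved that both rules miss a constant fraction of the OneMinMax front for an exponential time, when the population size is proportional to the size of the front. The recent preprint [11] gives negative results for approximation on these benchmarks. Both works concern finite fronts, where most individuals have crowding distance zero and are removed at random. Exact coverage of such benchmarks can be restored by changing the tie-breaking [12] or the distance [13]. Zheng and Doerr also gave a five-point configuration in which remote points make an isolated point look crowded [10, Example 2], and they expected related difficulties in continuous optimization. To our knowledge, no fixed problem was known on which the error persists as $N\to\infty$.

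In this paper, we construct such problems. We assume that the conditional law of each offspring is at least $c$ times the uniform law on the feasible set, for some $c>0$ independent of $N$. For every $R\ge1$, we prove the following.

(i) There is a $C^\infty$ convex problem with three objectives, depending only on $R$ and $c$, on which the sequential rule discards the whole region of balanced solutions, which we call the knee. For all large $N$ and $t$, generation $t$ has approximation ratio at most $R$ with probability at most $Ce^{-aN}+Ne^{-at}$, where $a,C>0$ depend only on $c$ (Theorem 15).

(ii) There is a $C^\infty$ quasiconvex problem, again depending only on $R$ and $c$, on which the corresponding probability for the original rule is at most $7e^{-a\sqrt N}$ (Theorem 16).

(iii) For a $C^1$-open set of objectives on a disconnected feasible set, the sequential rule loses an entire component of the front, with a bound of the same form as in (i) (Theorem 17).

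The geometric idea is that of [10, Example 2]. We also use the observation of [9] that sequential deletion never opens a long gap. The main new step is Proposition 11, which shows that the crowding distance needed to survive stays of order $1/N$, whatever else the variation operators do.

Section 2 collects definitions and elementary facts. Section 3 describes the algorithms, proves the results, and compares them with the performance metrics. Section 4 discusses their limits.

## 2. Preliminaries

We write $u\leqq v$ when $u_j\le v_j$ for all $j$. The Lebesgue measure of $E\subset\mathbb R$ is $|E|$. A list $S$ may contain repetitions, and $\#S$ is its length. Objective indices are taken modulo 3. We consider
$$
\min\ F(x)=(f_1(x),f_2(x),f_3(x))\quad\text{s.t.}\quad x\in\mathcal X=\{x\in\Omega: g(x)\leqq0\}. \tag{1}
$$
Here $\Omega\subset\mathbb R^n$ is a compact box, $\mathcal X$ is compact with positive volume, and the $f_j$ are continuous and positive on $\mathcal X$. The uniform probability on $\mathcal X$ is denoted by $\nu$.

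**Definition 1.** A point $x\in\mathcal X$ *dominates* $x'\in\mathcal X$ if $F(x)\leqq F(x')$ and $F(x)\ne F(x')$. A feasible point is *Pareto optimal* if no feasible point dominates it. The images of these points form the *Pareto front*.

**Definition 2** (see [14]). The *approximation ratio* of a list $P$ is
$$
\alpha(P)=\sup_{y\in\mathcal X}\ \min_{x\in P\cap\mathcal X}\ \max_j\frac{f_j(x)}{f_j(y)},
$$
with $\alpha(P)=\infty$ if $P$ has no feasible member.

**Definition 3** (see [4]). Sort a list $S$ by each $f_j$, breaking ties arbitrarily. Let $r_j=\max_Sf_j-\min_Sf_j$, and let $x_j^-$ and $x_j^+$ be the predecessor and successor of $x$ in the $j$th order. The *crowding distance* $\operatorname{cd}(x;S)$ is infinite if $x$ is first or last in some order. Otherwise,
$$
\operatorname{cd}(x;S)=\sum_{j=1}^3\frac{f_j(x_j^+)-f_j(x_j^-)}{r_j},
$$
with $0/0=0$. Sublists inherit the three orders.

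**Lemma 4.** *At most six crowding distances are infinite, and the finite ones sum to at most 6. Deleting a member of finite crowding distance leaves each $r_j$ unchanged and decreases no other crowding distance.*

*Proof.* Each order has two ends, and each gap between consecutive values is counted at most twice. The deletion keeps the ends and can only move neighbors farther away. □

**Lemma 5.** *Suppose that $m$ events are revealed one after another and that each has conditional probability at least $a$ given the past. Then none occurs with probability at most $e^{-am}$, and fewer than $am/2$ occur with probability at most $e^{-am/8}$.*

This is standard. The number of events that occur stochastically dominates a binomial variable, and the Chernoff bound applies.

## 3. Main Results

### 3.1. Algorithms

Both versions of NSGA-II have the following form.

> **Algorithm 1: NSGA-II.**
>
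> **Data:** $N\ge24$ and any list $P_0$ of $N$ points of $\Omega$. For $t=0,1,\dots$:
>
> 1. Create $N$ offspring in $\Omega$, one after another. Append them to $P_t$ to obtain $U_t$.
> 2. Let $D_t$ list the feasible members of $U_t$ that no feasible member dominates.
> 3. If $\#D_t\le N$, let $P_{t+1}$ consist of $D_t$ and $N-\#D_t$ other members of $U_t$.
> 4. Otherwise, obtain $P_{t+1}$ by deleting $\#D_t-N$ members of $D_t$.
>    - *Original rule:* delete those with the smallest values of $\operatorname{cd}(\cdot\,;D_t)$.
>    - *Sequential rule:* repeatedly delete a member with the smallest crowding distance in the current list.

NSGA-II fills the places in step 3 by nondomination rank and constraint violation [4]. Our results hold for any choice in that step and for any tie-breaking.

**Assumption 6.** There is $c\in(0,1]$, independent of $N$ and $F$, such that every offspring $z$ satisfies
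$$
\Pr(z\in E\mid\text{all earlier generations and offspring})\ge c\,\nu(E)
$$
for all Borel sets $E\subset\mathcal X$.

This holds if $\mathcal X$ lies in the interior of $\Omega$ and the last step in creating an offspring is polynomial mutation with fixed parameters. That operator moves each coordinate, independently and with probability $p_m>0$, by $\zeta$ times the side of the box. The density of $\zeta$ is $\frac{\eta+1}{2}(1-|\zeta|)^\eta$ on $[-1,1]$. With probability $p_m^n$ all coordinates move, and the resulting density is bounded below on $\mathcal X$, uniformly in the starting point. The version truncated to the box has an even larger density there. Any parent selection, crossover, or local descent may precede the mutation.

The *level* $\ell_t$ is the largest crowding distance on the basis of which a member is deleted in step 4. We set $\ell_t=0$ if step 4 is not executed. Thus $\ell_t>0$ implies $P_{t+1}\subset D_t$.

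**Lemma 7.** *If step 4 is executed, then:*

(i) *every deleted member satisfies $\operatorname{cd}(x;D_t)\le\ell_t$;*

(ii) *every survivor satisfies $\operatorname{cd}(x;P_{t+1})\ge\ell_t$, and under the original rule also $\operatorname{cd}(x;D_t)\ge\ell_t$;*

(iii) *$\ell_t\le8/N$.*

*Proof.* Since $N>6$, only members of finite crowding distance are deleted. Parts (i) and (ii) follow from the rules and the monotonicity in Lemma 4. At least $N-6$ survivors have finite crowding distance, so $(N-6)\ell_t\le6$. This gives (iii) because $N\ge24$. □

### 3.2. Convergence Analysis

We study problems on which each objective takes its large values only on a Pareto optimal set of its own.

**Assumption 8.** There are $0<B\le L$ and $\kappa\in(0,1]$ with the following properties.

(i) Each $f_j\le B+L$ on $\mathcal X$.

(ii) The three *arms* $\mathcal A_j=\{x\in\mathcal X:f_j(x)>B\}$ are pairwise disjoint and consist of Pareto optimal points.

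(iii) Define the *position* of $x\in\mathcal A_j$ by $\tau(x)=(f_j(x)-B)/L$. Then $\nu\{x\in\mathcal A_j:\tau(x)\in E\}\ge\kappa|E|$ for every $j$ and every Borel set $E\subset(0,7/8]$.

Assumptions 6 and 8 are in force throughout this subsection. We put
$$
p=c\kappa,\qquad T=\lceil 8/p\rceil,\qquad \sigma=\tfrac14(p/64)^T. \tag{2}
$$

Consider a list $S$ and an arm $\mathcal A_j$. Let $s_1\le\dots\le s_m$ be the positions of the members of $S$ on this arm, taken in the $j$th order when $S\subset D_t$. Set $s_0=0$ and $s_{m+1}=\infty$. The *width* of the member $x$ with index $i$ is
$$
\gamma(x;S)=s_{i+1}-s_{i-1}.
$$
For $\theta>0$, let $n_j(s)$ count the indices $i\in\{0,\dots,m\}$ with $s_i\in[s,s+\theta)$. We use two potentials:
$$
V_\theta(S)=\sum_{j=1}^3\Big(\frac1\theta\int_{\mathbb R}\min\{1,n_j(s)\}\,ds-1\Big),\qquad
W_\theta(S)=\sum_{j=1}^3\Big(\frac1\theta\int_{\mathbb R}\min\{2,n_j(s)\}\,ds-1\Big).
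$$

**Lemma 9.**

(i) *$W_\theta(S)=\sum_x\min\{1,\gamma(x;S)/\theta\}$, where the sum is over the members on the arms. In particular, $0\le V_\theta(S)\le W_\theta(S)\le\#S$.*

(ii) *Adding a point decreases neither potential. Both increase by 1 if the point lies on an arm and its position is at distance at least $\theta$ from 0 and from all positions already on that arm.*

(iii) *Deleting a member of width at most $\theta$ leaves $V_\theta$ unchanged.*

*Proof.* We have $\min\{2,n_j\}=n_j-(n_j-2)_+$. The last term counts the indices $1\le i\le m-1$ for which $s_{i-1},s_i,s_{i+1}$ all lie in the window $[s,s+\theta)$. Hence
$$
\frac1\theta\int\min\{2,n_j\}\,ds=m+1-\sum_{i=1}^{m-1}\Big(1-\frac{s_{i+1}-s_{i-1}}\theta\Big)_+,
$$
which proves (i).

Adding a point can only increase $n_j$. A point separated as in (ii) changes $n_j$ from 0 to 1 on a set of measure $\theta$. This proves (ii).

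A window containing $s_i$ but neither neighbor forces $s_{i+1}-s_{i-1}>\theta$. This proves (iii). □

The next lemma relates widths to the selection step.

**Lemma 10.**

(i) *If $S$ is $D_t$ or a list obtained from it during step 4, then $\gamma(x;S)\le2\operatorname{cd}(x;S)$ for every member on an arm.*

(ii) *$W_\theta(P_{t+1})\ge W_\theta(U_t)-2N\ell_t/\theta$.*

(iii) *Suppose that $\ell_t\ge4\theta$ and that the ranges $r_j$ of $D_t$ are all at least $L/2$. Then all but at most $9+6B/(L\theta)$ members of $P_{t+1}$ lie on arms and have width at least $\theta$.*

*Proof.* (i) Let $x\in\mathcal A_j$ have finite crowding distance. Its successor in the $j$th order lies on $\mathcal A_j$. Its predecessor either lies on $\mathcal A_j$ or has $f_j\le B$. Therefore
$$
L\gamma(x;S)\le f_j(x_j^+)-f_j(x_j^-)\le r_j\operatorname{cd}(x;S)\le2L\operatorname{cd}(x;S).
$$

(ii) Arm points are Pareto optimal, so $U_t$ and $D_t$ have the same members on the arms. At most $N$ members of $D_t$ are deleted. By (i) and Lemma 7(i), each contributes at most $2\ell_t/\theta$ to the sum in Lemma 9(i). The widths of the survivors do not decrease.

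(iii) We work in $P_{t+1}$. Set aside the members of infinite crowding distance. For each $j$, also set aside the member that immediately precedes the first member of $\mathcal A_j$ in the $j$th order. This removes at most nine members from consideration. For any other $x$, put
$$
b(x)=\sum_j\big(\min\{f_j(x_j^+),B\}-\min\{f_j(x_j^-),B\}\big)\ge0,
$$
and put $\gamma(x)=0$ if $x$ is on no arm. Writing $f_j=\min\{f_j,B\}+(f_j-B)_+$ gives
$$
\sum_j\big(f_j(x_j^+)-f_j(x_j^-)\big)=b(x)+L\gamma(x).
$$
By Lemma 7(ii),
$$
4\theta\le\operatorname{cd}(x;P_{t+1})\le 2b(x)/L+2\gamma(x).
$$
Thus $\gamma(x)<\theta$ implies $b(x)>L\theta$. Telescoping gives $\sum_xb(x)\le6B$, so there are at most $6B/(L\theta)$ such members. □

Let $\theta_0=1/(16N)$. Call an offspring *fresh* if it lies on $\mathcal A_1$ and its position is at distance at least $\theta_0$ from 0 and from the positions of all parents and earlier offspring of its generation on that arm. The excluded positions have measure at most $4N\theta_0=1/4$. Hence each offspring is fresh with conditional probability at least $p/2$.

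Call a generation *good* if it has at least $pN/4$ fresh offspring and, on each arm, an offspring of position at least $1/2$. By Lemma 5,
$$
\Pr(\text{generation $t$ is not good})\le e^{-pN/16}+3e^{-3pN/8}\le4e^{-pN/16}. \tag{3}
$$
In a good generation, all ranges of $D_t$ are at least $L/2$. Indeed, $D_t$ contains a point with $f_j\ge B+L/2$ and a point of another arm, where $f_j\le B$.

**Proposition 11** (Lower bound on the level). *Use either rule, and suppose that*
$$
L\ge\frac{384B}{p\sigma},\qquad N\ge\frac{144}{p}. \tag{4}
$$
*For each $t\ge T-1$, with probability at least $1-4Te^{-pN/16}$, we have $\ell_t\ge\sigma/N$ and at least $(1-p/8)N$ members of $P_{t+1}$ lie on the arms.*

*Proof.* By (3), it suffices to treat the case in which generations $t-T+1,\dots,t$ are all good. Put $\theta_i=(p/64)^i\theta_0$, so that $4\theta_T=\sigma/N$. Let $s$ be one of these generations.

For $0\le i<T$, Lemmas 9(ii) and 10(ii) give
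$$
W_{\theta_i}(P_{s+1})\ge W_{\theta_i}(P_s)+pN/4-2N\ell_s/\theta_i.
$$
Since $4\theta_{i+1}=p\theta_i/16$, it follows that
$$
\ell_s<4\theta_{i+1}\ \Longrightarrow\ W_{\theta_i}(P_{s+1})>W_{\theta_i}(P_s)+pN/8. \tag{5}
$$
For $0\le i\le T$, condition (4) gives
$$
9+\frac{6B}{L\theta_i}\le9+\frac{24BN}{L\sigma}\le\frac{pN}8.
$$
Hence, by Lemmas 10(iii) and 9(i),
$$
\ell_s\ge4\theta_i\ \Longrightarrow\ W_{\theta_i}(P_{s+1})\ge N-pN/8. \tag{6}
$$

The potential $W_{\theta_0}$ of a population lies in $[0,N]$, so it cannot increase by more than $pN/8$ in each of $T$ generations. By (5) with $i=0$, one of the generations, say $s^*$, has $\ell_{s^*}\ge4\theta_1$.

Now suppose that $\ell_s\ge4\theta_i$, where $s^*\le s<t$ and $i<T$. If $\ell_{s+1}<4\theta_{i+1}$, then (6) and (5) give $W_{\theta_i}(P_{s+2})>N$, which is impossible. Thus $\ell_{s+1}\ge4\theta_{i+1}$. By induction,
$$
\ell_t\ge4\theta_{t-s^*+1}\ge4\theta_T=\sigma/N.
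$$
The last assertion is Lemma 10(iii) with $\theta=\theta_T$. □

We next describe the sets that cannot reach this level. Each of their objective values is also taken on an arm, along which that objective varies slowly.

**Assumption 12.** There are a set $\mathcal K\subset\mathcal X$ and numbers $\Lambda\in(0,B]$ and $\delta\in(0,1/16]$ with the following property. For each $j$, there is a strictly increasing $\Lambda$-Lipschitz function $\phi_j$ on $(0,7/8]$ such that
$$
f_j(x)=\phi_j(\tau(x))\ \text{ for }x\in\mathcal A_{j+1}\text{ with }\tau(x)\le7/8,\qquad f_j(\mathcal K)\subset\phi_j([\delta,3/4]).
$$

For brevity, put
$$
\varepsilon(N,t)=4Te^{-pN/16}+Ne^{-16pt}. \tag{7}
$$

**Proposition 13** (Loss of $\mathcal K$ under the sequential rule). *Let Assumption 12 hold, let $N>16/\delta$, and use the sequential rule.*

(i) *Under (4), $\Pr(P_t\cap\mathcal K\ne\emptyset)\le\varepsilon(N,t)$ for every $t\ge T$.*

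(ii) *Suppose instead that $L\ge10^4\Lambda$. Then the probability that all of $P_{t+1},\dots,P_{t+T}$ meet $\mathcal K$ is at most $\varepsilon(N,t)$. Moreover, almost surely $P_t\cap\mathcal K=\emptyset$ for infinitely many $t$.*

*Proof.* Put $h=16/N<\delta$. On each arm, call the intervals of positions $((i-1)h,ih]\subset(0,7/8]$ *cells*. Call a population *full* if it occupies every cell of every arm.

The only occupant of a cell has width greater than $h$. Its crowding distance therefore exceeds $8/N\ge\ell_t$, by Lemmas 10(i) and 7(iii), and it is not deleted. So an occupied cell stays occupied forever. There are at most $N$ cells, and each offspring hits a given one with conditional probability at least $16p/N$. By Lemma 5,
$$
\Pr(P_t\text{ is not full})\le Ne^{-16pt}. \tag{8}
$$

We claim that
$$
P_{s+1}\text{ is full and }\ell_s>\frac{288\Lambda}{LN}\ \Longrightarrow\ P_{s+1}\cap\mathcal K=\emptyset. \tag{9}
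$$
Suppose that $x\in P_{s+1}\cap\mathcal K$, and fix $j$. The number $\phi_j^{-1}(f_j(x))$ lies in $[\delta,3/4]$, so its cell has a neighboring cell on each side. Occupants $y,y'$ of these two cells on $\mathcal A_{j+1}$ satisfy
$$
f_j(y)<f_j(x)<f_j(y'),\qquad f_j(y')-f_j(y)\le3\Lambda h.
$$
Fullness also gives $r_j\ge L/2$. Summing over $j$, we obtain
$$
\operatorname{cd}(x;P_{s+1})\le\frac{18\Lambda h}{L}=\frac{288\Lambda}{LN}<\ell_s.
$$
This contradicts Lemma 7(ii) and proves (9).

Under (4), we have $288\Lambda/L<\sigma$ because $\Lambda\le B$. Part (i) follows from (8), (9), and Proposition 11 applied to generation $t-1$.

For (ii), suppose that $\ell_s\le1/(32N)$. Every member deleted from an arm then has width at most $\theta_0$ when it is deleted. By Lemma 9,
$$
V_{\theta_0}(P_{s+1})\ge V_{\theta_0}(P_s)+\#\{\text{fresh offspring of generation }s\}. \tag{10}
$$
As $V_{\theta_0}(P_s)\in[0,N]$, this cannot hold in $T$ consecutive good generations. In one of them, $\ell_s>1/(32N)>288\Lambda/(LN)$. The probability bound follows from (3), (8), and (9).

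Finally, almost surely the population is eventually full and infinitely many offspring are fresh. By (10), $\ell_s>1/(32N)$ must then hold infinitely often, and (9) applies. □

### 3.3. Test Problems

We now construct a convex problem satisfying these assumptions. Let $\Omega=[-4,4]^2$ and put
$$
(u_1,u_2,u_3)=(x_1,\,x_2,\,-x_1-x_2),\qquad w_j=10u_{j+1}-19.
$$
The constraints are
$$
g_j(x)=-7-5u_j-4u_{j+1}\le0,\qquad j=1,2,3.
$$
Thus $\mathcal X$ is a triangle in the interior of $\Omega$. In the coordinates $u$, its vertices are $v_1=(2,1,-3)$, $v_2=(-3,2,1)$, and $v_3=(1,-3,2)$.

We use the standard regularized maximum
$$
M(a_1,\dots,a_k)=\mathbb E\max_i(a_i+\xi_i),
$$
where the $\xi_i$ are independent with a common even $C^\infty$ density supported in $[-1/20,1/20]$. The function $M$ is $C^\infty$, convex, and nondecreasing in each argument, and $\max_i a_i\le M\le\max_ia_i+1/20$. An argument that is at least $1/10$ below another can be dropped, and $M(a)=a$.

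For $R\ge1$ and $L\ge100R$, define the $C^\infty$ convex objectives
$$
f_j=M\Big(3-u_j,\ \ 3-32Ru_j,\ \ \tfrac52+8Rw_{j+1},\ \ 100R+Lw_j\Big), \tag{11}
$$
and define the *knee* by
$$
\mathcal K=\{x\in\mathcal X:\max_jf_j(x)\le4R\}.
$$

**Lemma 14.** *Problem (11) satisfies Assumptions 8 and 12 with*
$$
B=100R,\qquad\kappa=1/2000,\qquad\Lambda=8R,\qquad\delta=1/(32R).
$$
*The knee is a neighborhood of $0$ consisting of Pareto optimal points. Furthermore, $\alpha(\{0\})<4$, whereas $\alpha(P)>R$ for every list $P$ disjoint from $\mathcal K$.*

*Proof.* On $\mathcal X$ we have $-3\le u_j\le2$ and $w_j\le1$. Hence $f_j\ge1$, and the first three arguments in (11) are at most $B-1$. So $f_j=B+Lw_j$ when $w_j\ge0$, and by monotonicity $f_j\le B$ when $w_j\le0$. Therefore $f_j\le B+L$, $\mathcal A_j=\{x\in\mathcal X:w_j>0\}$, and $\tau=w_j$ on $\mathcal A_j$.

Let $\lambda_1,\lambda_2,\lambda_3$ be the barycentric coordinates. Then
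$$
u_{j+1}=2-5\lambda_{j+2}-\lambda_j,\qquad u_{j+2}=1+\lambda_{j+2}-4\lambda_j.
$$
On $\mathcal A_j$ we have $5\lambda_{j+2}+\lambda_j<1/10$, which gives
$$
1.9<u_{j+1}\le2,\qquad0.6\le u_{j+2}\le1.02,\qquad u_j\le-2.5.
$$
In particular, $w_{j+1},w_{j+2}\le-8$ there, so the arms are disjoint. Dropping the inactive arguments in (11), we obtain on $\mathcal A_j$
$$
f_j=B+L\tau,\qquad f_{j+1}=3-u_{j+1}=\frac{11-\tau}{10},\qquad f_{j+2}=\frac52+8R\tau. \tag{12}
$$
For the last identity, note that $3-u_{j+2}\le2.4$ and that the other two inactive arguments are negative.

Let $x\in\mathcal A_j$, and let $x'\in\mathcal X$ satisfy $F(x')\leqq F(x)$. Since $f_{j+1}\ge3-u_{j+1}$ everywhere, $w_j(x')\ge w_j(x)$. Comparing $f_j$ gives the reverse inequality. By (12), $F(x')=F(x)$, so $x$ is Pareto optimal.

For $0\le s\le1$, the set $\{5\lambda_{j+2}+\lambda_j\le s\}$ has $\nu$-measure $s^2/5$. Thus $\nu\{w_j\ge\tau\}=(1-\tau)^2/500$ for $\tau\in[0,1]$. The corresponding density is $(1-\tau)/250$, which is at least $1/2000$ on $(0,7/8]$. This proves Assumption 8.

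On $\mathcal K$, the second argument in (11) gives $u_j\ge-1/8$ for all $j$. Since the $u_j$ sum to zero, $u_j\le1/4$, and hence $11/4\le f_j\le4R$. By (12), Assumption 12 holds with $\phi_j(\tau)=5/2+8R\tau$.

Let $\psi(u)=M(3-u,\,3-32Ru)$, a strictly decreasing function. We have $f_j\ge\psi(u_j)$ everywhere, with equality on $\mathcal K$, where the last two arguments in (11) are negative. If $x\in\mathcal K$ and $F(x')\leqq F(x)$, then $u(x)\leqq u(x')$. Both vectors sum to zero, so $x'=x$. Hence $\mathcal K$ consists of Pareto optimal points.

Finally, $3\le f_j(0)\le3.05$. Thus $0$ is interior to $\mathcal K$, and $\alpha(\{0\})<4$ because $f_j\ge1$. Taking $y=0$ in Definition 2 gives the last assertion. □

**Theorem 15** (The sequential rule on a convex problem). *Let $R\ge1$, and run Algorithm 1 on (11) with the sequential rule, under Assumption 6. Define $p,T,\sigma,\varepsilon$ by (2) and (7) with $\kappa=1/2000$.*

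(i) *Fix $L\ge38400R/(p\sigma)$. For every $N>\max\{512R,144/p\}$ and every $t\ge T$,*
$$
\Pr(\alpha(P_t)\le R)\le\Pr(P_t\cap\mathcal K\ne\emptyset)\le4Te^{-pN/16}+Ne^{-16pt}.
$$

(ii) *Fix $L\ge10^5R$, which does not depend on $c$. For every $N>512R$, almost surely $\alpha(P_t)>R$ for infinitely many $t$. For each $t$, at least one of $P_{t+1},\dots,P_{t+T}$ has ratio greater than $R$ with probability at least $1-\varepsilon(N,t)$.*

*Proof.* Apply Proposition 13 with the constants of Lemma 14. □

The original rule can empty occupied cells, so it needs a different argument. We flatten the scale of the objectives around the value 3. Let $\chi$ be a nondecreasing $C^\infty$ function that is the identity outside $[5/2,7/2]$ and equals 3 precisely on $[11/4,13/4]$. With $f_j$ as in (11), put
$$
\tilde f_j=\chi\circ f_j. \tag{13}
$$
These objectives are $C^\infty$ and quasiconvex. The feasible set is unchanged.

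**Theorem 16** (The original rule on a quasiconvex problem). *Let $R\ge1$, and take $p,T,L$ as in Theorem 15(i). Run Algorithm 1 on (13) with the original rule, under Assumption 6. Then $\alpha(\{0\})\le3$, but there is $N_0$ such that, for all $N\ge N_0$ and all $t\ge T$,*
$$
\Pr(\alpha(P_t)\le R)\le\Pr(P_t\cap\mathcal K\ne\emptyset)\le7e^{-p\sqrt N}.
$$

*Proof.* For $v\notin[5/2,7/2]$, the inequalities $\tilde f_j\le v$ and $f_j\le v$ are equivalent. Hence the arms, the positions, and $\mathcal K$ are unchanged. The proof that the arms are Pareto optimal compared only values below $1.1$ or above $B$, so it still applies. Thus Assumption 8 holds with the same constants.

We have $\tilde f_j\ge1$ and $\tilde F(0)=(3,3,3)$. This gives $\alpha(\{0\})\le3$, and $\alpha(P)>R$ whenever $P$ misses $\mathcal K$.

The set $\mathcal K_0=\{x\in\mathcal X:\tilde F(x)=(3,3,3)\}$ is a neighborhood of $0$, so $\nu(\mathcal K_0)>0$. On $\mathcal K$ we have $f_j\ge11/4$, and hence $\tilde f_j\ge3$. So every point of $\mathcal K_0$ dominates every point of $\mathcal K\setminus\mathcal K_0$.

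On $\mathcal A_{j+1}$ we have $\tilde f_j=\chi(5/2+8R\tau)$. This equals 3 precisely for $\tau\in[\delta,3\delta]$, where $\delta=1/(32R)$. Put $h=N^{-1/2}$, and take $N$ large enough that $h<\delta$ and (4) holds. Consider the following events in generation $t-1$:

(a) generations $t-T,\dots,t-1$ are good, so that $\ell_{t-1}\ge\sigma/N$ by the proof of Proposition 11, and all ranges of $D_{t-1}$ are at least $L/2$;

(b) some offspring lies in $\mathcal K_0$;

(c) each arm receives an offspring with position in $[\delta-h,\delta)$ and one with position in $(3\delta,3\delta+h]$.

By (3) and Lemma 5, the probability that one of them fails is at most
$$
4Te^{-pN/16}+e^{-c\nu(\mathcal K_0)N}+6e^{-p\sqrt N},
$$
which is at most $7e^{-p\sqrt N}$ for large $N$.

Suppose that all three hold, and let $x\in D_{t-1}\cap\mathcal K$. By (b), $\tilde F(x)=(3,3,3)$. The offspring in (c) belong to $D_{t-1}$. The two on $\mathcal A_{j+1}$ have $\tilde f_j$-values strictly below and strictly above 3. All derivatives of $\chi$ vanish at $11/4$ and $13/4$, so these values lie within $C_1h^3$ of 3, where $C_1$ depends only on $\chi$ and $R$. Consequently,
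$$
\operatorname{cd}(x;D_{t-1})\le\frac{12C_1}{L}N^{-3/2}<\frac\sigma N\le\ell_{t-1}
$$
for large $N$. By Lemma 7(ii), $x$ is deleted. Since $P_t\subset D_{t-1}$, we conclude that $P_t\cap\mathcal K=\emptyset$. □

On the arms of (11), all objectives depend on a single linear form. Without convexity, the failure of the sequential rule needs no such exact relation in the data. Let $\Omega=[-1,8]$ and $g(x)=\prod_{i=0}^7(x-i)$. Then $\mathcal X$ is the union of the intervals $X_k=[2k,2k+1]$ for $k=0,1,2,3$. With $s=x-2k$ on $X_k$, define
$$
F^0=(4+s,\ 5-s,\ 4)\ \text{ on }X_0,
$$
$$
(f^0_j,f^0_{j+1},f^0_{j+2})=(19+Ls,\ 2-s,\ \tfrac52+10s)\ \text{ on }X_j,\quad j=1,2,3.
$$

**Theorem 17** (An open set of problems). *Let Assumption 6 hold, define $p,T,\sigma,\varepsilon$ with $\kappa=1/5$, and fix $L\ge7680/(p\sigma)$. Let $F$ be any $C^1$ map whose components and their derivatives differ from those of $F^0$ by less than $1/10$ on $\mathcal X$. Then the Pareto front has the four components $F(X_k)$. Under the sequential rule,*
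$$
\Pr(P_t\cap X_0\ne\emptyset)\le\varepsilon(N,t)\qquad\text{for all }N\ge144/p,\ t\ge T.
$$

*Proof.* On each interval, one objective strictly increases and another strictly decreases. For $j\ge1$, we have $f_{j+1}<2.1$ on $X_j$ and $f_{j+1}>2.4$ on the other intervals. On $X_0$ all objectives are below $5.1$, while on each other interval one objective exceeds 18. Hence every feasible point is Pareto optimal, and the four compact connected images are disjoint.

Take $B=20$. Then $0<f_j\le B+L$ and $\mathcal A_j\subset X_j$. On $X_j$, the function $(f_j-B)/L$ differs from $s$ by less than $0.01$, is negative at $s=0$, and has derivative in $[0.99,1.01]$. Since $\nu$ has density $1/4$, Assumption 8 holds with $\kappa=1/5$.

On $\mathcal A_{j+1}$, the objective $f_j$ is a strictly increasing function of $\tau$ with Lipschitz constant at most 11. It takes every value in $[3.9,5.1]\supset f_j(X_0)$ at some $\tau\in[0.12,0.28]$. Thus Assumption 12 holds with $\mathcal K=X_0$, $\Lambda=11$, and $\delta=1/20$. Since $N\ge720>16/\delta$, Proposition 13(i) applies. □

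Polynomials are dense in $C^1$, so this set includes problems with polynomial objectives.

### 3.4. Comparison with the Purity and Spread Metrics

We return to the second question of the introduction and consider two of the metrics used in [5, 6].

The *purity* of a population is the fraction of its members that are feasible and remain nondominated after it is merged with the feasible outputs of competing solvers. The $\Gamma$-*spread* is the largest gap, over all objectives, between consecutive values taken by its feasible nondominated members. The extreme values on the Pareto front are included as endpoints.

**Corollary 18.** *In the setting of Theorem 15(i), the following statements hold as $N\to\infty$, uniformly in $t\ge T$.*

(i) *With probability tending to 1, the purity of $P_t$ exceeds $0.9999$ against every set of competitors.*

(ii) *The $\Gamma$-spread of $P_t$ tends to zero in probability.*

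(iii) *The approximation ratio of the offspring of generation $t$ tends to 1 in probability.*

*Proof.* (i) By Proposition 11, with probability tending to 1, a fraction at least $1-p/8\ge1-1/16000$ of the population is Pareto optimal.

(ii) The nondominated points of a closed convex set $Y\subset\mathbb R^3$ with compact sections $Y\cap(y-\mathbb R^3_+)$ form a connected set [15]. Applied to $Y=F(\mathcal X)+\mathbb R_+^3$, this shows that the front is connected. By (12) with $\tau=1$, each $f_j$ therefore takes every value of its range $[1,B+L]$ on the front.

Fix $\epsilon>0$. Choose finitely many points of the front whose $j$th coordinates come within $\epsilon$ of every point of $[1,B+L]$, for each $j$. Let $y$ be one of them. By compactness and Pareto optimality, there is $\epsilon'>0$ such that every feasible $x$ with $F(x)\leqq y+\epsilon'(1,1,1)$ satisfies $\|F(x)-y\|_\infty\le\epsilon$.

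These $x$ form a set of positive measure. By Lemma 5, it contains an offspring of generation $t-1$ with probability tending to 1. It then also contains a member of $D_{t-1}$. Thus, with probability tending to 1, all gaps of $D_{t-1}$ are at most $4\epsilon$. A sequential deletion keeps the extreme members and creates only gaps of length at most $r_j\ell_{t-1}\le16L/N$. Hence the $\Gamma$-spread is at most $\max\{4\epsilon,16L/N\}$.

(iii) Cover $\mathcal X$ by finitely many sets of positive measure on each of which every $f_j$ varies by a factor at most $1+\epsilon$. By Lemma 5, all of them contain an offspring with probability tending to 1. □

So each generation produces an almost exact approximation of the front, and selection then discards the knee. Neither purity nor $\Gamma$-spread signals the loss.

## 4. Conclusion

Under a lower bound on the offspring density, which polynomial mutation satisfies, NSGA-II is not consistent for three objectives. The sequential rule fails on a fixed smooth convex problem, and the original rule fails on a fixed smooth quasiconvex one. In both cases, the problem can be chosen so that any prescribed approximation factor is missed for all large populations. The cause is the selection step, so the failure also affects hybrids that apply a descent or augmented Lagrangian step before mutation.

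The results have three limits.

- The value of $L$ that gives failure in each generation is exponential in $c^{-1}\log(2/c)$, so the theorems do not predict behavior at customary population sizes. Only Theorem 15(ii) uses a problem independent of $c$.
- The results concern the population. By Corollary 18(iii), an unbounded external archive would keep the knee.
- We have not decided whether the original rule can fail for all large $N$ on a fixed convex problem.

## Data Availability

No data were used in this study.
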